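\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\xads}{x_{\alpha^*}^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y_\delta}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\RC}{{\rm RC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\pls}{\psi_{SL}}
\newcommand{\scp}[1]{\left\langle #1 \right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp bounds for the simplified L-curve functional as error estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple-L method of Kindermann and Raik selects the parameter in linear
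Tikhonov regularization by minimizing a surrogate for the error. Its analysis
uses a Muckenhoupt-type condition on the noise and a regularity condition on the
solution, with constants $C$ and $D$, which we take to be at least $2$. We show
that under these conditions, and for parameters below an explicit threshold, a
multiple of the simple-L functional is a guaranteed a posteriori error bound.
The multiple grows exponentially: for $C=D$ it is of order
$\sqrt{C}\,(27/4)^{C/6}$. If the ratio of consecutive singular values tends to
one, no function of the data does better. Measured against the usual stability
and approximation bounds, the simple-L functional has the best worst-case
effectivity of all error estimators, up to an absolute factor, and up to a
factor $1+o(1)$ as $C,D\to\infty$. For such operators we also show that early
saturation is unavoidable for error bounds valid under these conditions. The
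quasi-optimality, heuristic discrepancy and Hanke--Raus functionals are optimal
in the same sense under their respective conditions.
\end{abstract}

\section{Introduction}
Many heuristic parameter choice rules minimize a computable functional that is
meant to imitate the error. It is then tempting to report the value of the
functional as the accuracy of the computed solution. This article determines to
what extent that is justified.

Let $A:X\to Y$ be a compact linear operator of infinite rank between real
Hilbert spaces. We want to recover $\xd\in N(A)^\perp$ from
\[ \yd=A\xd+e,\qquad \|e\|\le\delta, \]
where $\delta$ is not known, and we use the Tikhonov approximations
\[ \xad=(A^*A+\alpha I)^{-1}A^*\yd,\qquad 0<\alpha\le\am . \]
Their counterparts for exact data are denoted by $x_\alpha$. Starting from the
curvature of the L-curve \cite{Ha92,HaOL93}, Kindermann and Raik \cite{KR}
arrived at the \emph{simple-L functional}
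\[ \pls(\alpha)^2=-\frac{\alpha}{2}\frac{\partial}{\partial\alpha}\|\xad\|^2 . \]
They compare it with the quantities
\[ V(\alpha)=\|\xad-x_\alpha\|,\qquad B(\alpha)=\scp{\xd-x_\alpha,\xd}^{1/2}, \]
the first being the stability error and the second a bound for the approximation
error. Following \cite{KiNe,Ki11}, they impose a Muckenhoupt-type condition on
$e$, which circumvents the Bakushinskii veto \cite{Ba84}, and a regularity
condition on $\xd$. If $C$ and $D$ are the constants in these conditions, their
estimates \cite[Theorem~1, Propositions~1 and~3]{KR} give, for a minimizer
$\alpha^*$ of $\pls$,
\begin{equation}\label{apriori}
 \|\xads-\xd\|\le \text{const}\cdot\sqrt{1+C+D}\;
 \inf_\alpha\{V(\alpha)+B(\alpha)\}.
\end{equation}
For $\xd\in R((A^*A)^\mu)$ this is the optimal order if $\mu\le\frac12$. For
smoother solutions the bound stays at $\delta^{1/2}$, which is called early
saturation.

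The right-hand side of \eqref{apriori} is not computable. Nor does its proof
bound the error by $\pls$. The lower estimates in \cite{KR} concern the
functional applied to $e$ and to $A\xd$ separately, and the two may cancel in
$\yd$. Other a posteriori results for heuristic rules also involve unknown
quantities. Those of Hanke and Raus \cite{HaRa} and of Jin and Lorenz
\cite{JiLo} contain the noise level, and those of Raus and H\"amarik \cite{RaHa}
compare the error with the unknown best error. Computable bounds, such as those
of Leonov \cite{Le12}, use the noise level together with a priori information
on the solution.

The closest analogue that we know of is in statistics. Adaptive confidence bands
do not exist in general \cite{Low}, but adaptive confidence statements become
possible under self-similarity or polished tail conditions \cite{GiNi,SVZ},
which resemble the regularity condition. For confidence bands in Gaussian white
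noise of known level, Armstrong \cite{Ar} found the optimal dependence of the
width on the self-similarity constant; it is polynomial. From this literature we
take the idea of testing an error bound on two problems that the data cannot
tell apart.

The aim of this article is to find the best a posteriori error bound that the
hypotheses of \cite{KR} permit. We prove that a multiple of $\pls$ is such a
bound for small $\alpha$, with a constant that is exponentially larger than the
one in \eqref{apriori} when $C$ and $D$ are large and comparable. For operators
whose consecutive singular values have ratio tending to one, we construct
examples showing that no estimator has an essentially smaller constant
(Theorem~\ref{th:main}), and we show that none avoids early saturation
(Corollary~\ref{cor:sat}). We are not aware of earlier upper or lower bounds of
this kind under Muckenhoupt-type conditions.

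\subsection{The functionals and their conditions}
Let $(\sigma_i,u_i,v_i)$ be a singular system with $Au_i=\sigma_iv_i$, and let
$\lambda_i=\sigma_i^2>0$ be nonincreasing. We assume that $\am<\lambda_1$ and,
for convenience, that $\am$ is none of the $\lambda_i$. Solution, noise and data
are described by
\[ x_i=\scp{\xd,u_i},\qquad z_i=\frac{\scp{e,v_i}}{\sigma_i},\qquad
   d_i=\frac{\scp{\yd,v_i}}{\sigma_i}=x_i+z_i . \]
It takes no more work to treat all four functionals compared in \cite{KR}. Fix
$p,q\in\{1,2\}$ and put
\begin{align}
 \psi(\alpha)^2&=\sum_i\frac{\alpha^q\lambda_i^p}{(\alpha+\lambda_i)^{p+q}}\,d_i^2,
 \label{psi}\\
 E(\alpha)^2&=\sum_i\Big(\frac{\lambda_i}{\alpha+\lambda_i}\Big)^pz_i^2
            +\sum_i\Big(\frac{\alpha}{\alpha+\lambda_i}\Big)^qx_i^2 .\label{E}
\end{align}
The case $(p,q)=(2,1)$ is that of the simple-L method: there $\psi=\pls$ and
$E^2=V^2+B^2$. For $(2,2)$ we get the quasi-optimality functional, and $E^2$ is
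the sum of the squared stability and approximation errors. The pairs $(1,1)$ and
$(1,2)$ give the heuristic discrepancy and Hanke--Raus functionals. In all cases
\begin{equation}\label{trivial}
 \|\xad-\xd\|\le\sqrt2\,E(\alpha),\qquad \psi(\alpha)\le E(\alpha).
\end{equation}
The second inequality follows from the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
 (x\pm z)^2\le\Big(\frac1m+\frac1n\Big)(mx^2+nz^2),\qquad m,n>0,
\end{equation}
applied with the two weights in \eqref{E}, whose sum is at most $1$.

To state the conditions, let
\begin{align*}
 W(\alpha)&=\sum_{\lambda_i\ge\alpha}z_i^2, &
 P(\alpha)&=\sum_{\lambda_i<\alpha}\Big(\frac{\lambda_i}{\alpha}\Big)^pz_i^2,\\
 T(\alpha)&=\sum_{\lambda_i<\alpha}x_i^2, &
 Q(\alpha)&=\sum_{\lambda_i\ge\alpha}\Big(\frac{\alpha}{\lambda_i}\Big)^qx_i^2 .
\end{align*}

\begin{definition}
The noise satisfies $\MC_p(C)$ if $W\le CP$ on $(0,\am]$. The solution satisfies
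$\RC_q(D)$ if $T\le DQ$ on $(0,\am]$. The set of pairs $(\xd,e)$ satisfying both
is denoted by $\M(C,D)$.
\end{definition}

These are the conditions $\MC_1$, $\MC_2$ and the two regularity conditions of
\cite{KR}. (There the terms with $\lambda_i=\alpha$ appear on both sides, which
is equivalent, as one-sided limits show.) In particular, $\MC_2$ and $\RC_1$ are
the hypotheses behind \eqref{apriori}. \emph{Throughout, we assume $C,D\ge2$.}

\subsection{Error estimators and their effectivity}
\begin{definition}\label{def:eff}
An error estimator for $\M(C,D)$ with effectivity $I$ is any function
$\Psi(\alpha,\yd)$ such that, for some $\alpha_0>0$,
\[ \|\xad-\xd\|\le\Psi(\alpha,\yd)\le I\,E(\alpha)
   \quad\text{for all }(\xd,e)\in\M(C,D),\ 0<\alpha\le\alpha_0 . \]
The infimum of $I$ over all error estimators is denoted by $I_{\rm opt}(C,D)$.
\end{definition}

The function $\Psi$ may depend on $A$, $C$ and $D$ in any way. By
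\eqref{trivial}, lower bounds for $I_{\rm opt}$ persist, up to a factor
$\sqrt2$, if $E$ is replaced by the true error. We will express $I_{\rm opt}$
through
\[ a=\frac{C+1}{p},\qquad b=\frac{D+1}{q},\qquad r=\frac{pq}{p+q}, \]
and
\begin{equation}\label{K}
 K=K(C,D)=\left(a^{1/p}\,b^{1/q}\,\frac{(a+b)^{a+b}}{a^a\,b^b}\right)^{r/2}.
\end{equation}
Note that $a,b\ge\frac32$ and $\frac12\le r\le1$. The lower bound for
$I_{\rm opt}$ requires
\begin{equation}\label{dense}
 \lim_{i\to\infty}\frac{\lambda_{i+1}}{\lambda_i}=1 .
\end{equation}
This holds, for instance, if $\sigma_i\sim i^{-s}$ with $s>0$, or if
$\sigma_i\sim\exp(-i^s)$ with $0<s<1$. We write $\eu$ for Euler's number.

\section{Error estimation for Tikhonov regularization}
The mechanism behind \eqref{K} is the following. As $\alpha$ decreases, the
regularity condition forces the remaining part of the solution to shrink at a
certain rate, and the Muckenhoupt condition forces the accumulated noise to
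grow. Where noise and signal cancel, the sum $W+T$ is constant. Hence
cancellation can persist only over a bounded range of $\log\alpha$, whose length
turns out to be about $\log\big((a+b)^{a+b}a^{-a}b^{-b}\big)$. Inside this range
$\psi$ is exponentially small in the length.

For $\kappa\ge0$ we abbreviate
\[ N_1(\kappa)=a\Big(1+\frac{b+\kappa}{a}\Big)^{pa},\qquad
   N_2(\kappa)=b\Big(1+\frac{a+\kappa}{b}\Big)^{qb}. \]
Then $\frac rp+\frac rq=1$ and
\begin{equation}\label{NK}
 N_1(\kappa)^{r/p}N_2(\kappa)^{r/q}=K^2\Big(1+\frac{\kappa}{a+b}\Big)^{r(a+b)} .
\end{equation}

\subsection{Upper bounds for the error}
We use the continuous functions
\[ U=W+P=\sum_i\min\Big\{1,\frac{\lambda_i}{\alpha}\Big\}^pz_i^2,\qquad
   G=T+Q=\sum_i\min\Big\{1,\frac{\alpha}{\lambda_i}\Big\}^qx_i^2 . \]
Here $U$ is nonincreasing, $G$ is nondecreasing, and
$U(\alpha)\le\|e\|^2/\alpha$. The first lemma is a standard way of rewriting
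conditions of Muckenhoupt type.

\begin{lemma}\label{lem:mono}
Under $\MC_p(C)$, the function $\alpha^{1/a}U(\alpha)$ is nonincreasing on
$(0,\am]$. Under $\RC_q(D)$, the function $\alpha^{-1/b}G(\alpha)$ is
nondecreasing on $(0,\am]$.
\end{lemma}
\begin{proof}
The conditions say that $U\le(C+1)P$ and $G\le(D+1)Q$. Between consecutive
eigenvalues we thus have $\alpha U'=-pP\le-U/a$ and $\alpha G'=qQ\ge G/b$.
\end{proof}

Next we bound the noise on one side of a point $\gamma$ by the noise on the
other side, and likewise for the solution.

\begin{lemma}\label{lem:transfer}
Let $(\xd,e)\in\M(C,D)$ and $0<\beta_1\le\gamma\le\beta_2\le\am/(D+1)$. Then
\begin{align}
 \Big[\Big(\frac{\gamma}{\beta_1}\Big)^{1/a}-1\Big]W(\gamma)
   &\le\sum_{\lambda_i<\gamma}\frac{z_i^2}{1+(\beta_1/\lambda_i)^p},\label{trW}\\
 \Big[\Big(\frac{\beta_2}{\gamma}\Big)^{1/b}-1\Big]T(\gamma)
   &\le\sum_{\lambda_i\ge\gamma}\frac{x_i^2}{1+(\lambda_i/\beta_2)^q}.\label{trT}
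\end{align}
\end{lemma}
\begin{proof}
For \eqref{trW}, put $c=1/(C+1)$, $h=(\beta_1/\gamma)^p$,
$s_i=(\lambda_i/\gamma)^p$, and
\[ F(v)=\sum_{\lambda_i<\gamma}\min\Big\{1,\frac{s_i}{v}\Big\}z_i^2,\qquad
   F_0(v)=\int_0^1\min\Big\{1,\frac sv\Big\}\,c\,s^{-c-1}\,ds . \]
We have $F_0(v)=1/(Cv)$ for $v\ge1$ and $F_0(v)=v^{-c}/(1-c)-1$ for $v\le1$. We
claim that $F\ge W(\gamma)F_0$. For $v\ge1$ this holds because
$F(v)=P(\gamma)/v$. For $v\le1$, Lemma~\ref{lem:mono} and
$U(\gamma)\ge W(\gamma)/(1-c)$ give
\[ F(v)=U(\gamma v^{1/p})-W(\gamma)\ge v^{-c}U(\gamma)-W(\gamma)
   \ge W(\gamma)F_0(v). \]
By the identity
\[ \frac{s}{s+h}=\int_0^\infty\min\Big\{1,\frac sv\Big\}\frac{2hv}{(v+h)^3}\,dv, \]
the right-hand side of \eqref{trW} equals
$\int_0^\infty F(v)\,2hv(v+h)^{-3}dv$. It is therefore at least $W(\gamma)$ times
\begin{equation}\label{surplus}
 \int_0^1\frac{c\,s^{-c}}{s+h}\,ds\ \ge\ \frac{\pi c}{\sin\pi c}\,h^{-c}-1
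 \ \ge\ h^{-c}-1+\frac{c^2}{1-c^2}\,h^{-c}.
\end{equation}
Here we used that the integral over $(1,\infty)$ is at most $1$ and that
$\sin\pi c\le\pi c(1-c^2)$. Since $h^{-c}=(\gamma/\beta_1)^{1/a}$, this proves
\eqref{trW}.

For \eqref{trT}, put $c=1/(D+1)$, $h=(\gamma/\beta_2)^q$,
$s_i=(\gamma/\lambda_i)^q$, and
$F(v)=\sum_{\lambda_i\ge\gamma}\min\{1,s_i/v\}x_i^2$. Now $F(v)=Q(\gamma)/v$ for
$v\ge1$ and $F(v)=G(\gamma v^{-1/q})-T(\gamma)$ for $v\le1$. The same argument
yields $F(v)\ge T(\gamma)F_0(v)$ for $v\ge v_0:=(\gamma/\am)^q$. For $v<v_0$ we
use $F(v)\ge F(v_0)$. This lowers the factor \eqref{surplus} by at most
\[ \int_0^{v_0}\frac{v^{-c}-v_0^{-c}}{1-c}\,\frac{2v}{h^2}\,dv
  =\frac{c\,h^{-c}}{(1-c)(2-c)}\Big(\frac{v_0}{h}\Big)^{2-c}
  \le\frac{c^2}{1-c^2}\,h^{-c}, \]
because $v_0/h=(\beta_2/\am)^q\le c\le\frac12$. The last term of \eqref{surplus}
covers this loss.
\end{proof}

\begin{proposition}\label{prop:upper}
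There is a number $k(C,D)\le21$, independent of $A$, with
$k(C,D)\to\sqrt{\eu r}$ as $\min\{C,D\}\to\infty$, such that for all
$(\xd,e)\in\M(C,D)$
\begin{equation}\label{apost}
 \|\xad-\xd\|\le k(C,D)\,K\,\psi(\alpha)\qquad
 \text{for } 0<\alpha\le\frac{\am}{11K^2}.
\end{equation}
\end{proposition}
\begin{proof}
We compare $\xad$ with a truncated singular value expansion at a suitable level
$\gamma$.

\emph{Step 1: choice of the parameters.} Put
\[ \tau=\frac{4}{\min\{C,D\}+1}\le\frac43,\qquad \kappa=\tau+\frac1r,\qquad
   \Lambda=N_1^{r/p}N_2^{r/q}, \]
where $N_j=N_j(\kappa)$. By \eqref{NK},
\begin{equation}\label{LamK}
 K^2\le\Lambda\le\eu^{1+r\tau}K^2\le11K^2 .
\end{equation}
As $(1+x/n)^n$ increases with $n$, we have $N_1\ge a(1+pb/2)^2$, and similarly
for $N_2$. Thus
\begin{equation}\label{Nlow}
 N_1\ge(C+1)\Big(b+\frac{b^2}{4}\Big)\ge b+\frac{b^2}{\tau},\qquad
 N_2\ge(D+1)\Big(a+\frac{a^2}{4}\Big)\ge a+\frac{a^2}{\tau}.
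\end{equation}
Define
\[ \beta_1=\alpha\Big(\frac a\Lambda\Big)^{1/p},\qquad
   \gamma=\alpha\Big(\frac{N_1}{\Lambda}\Big)^{1/p}
         =\alpha\Big(\frac{\Lambda}{N_2}\Big)^{1/q},\qquad
   \beta_2=\alpha\Big(\frac\Lambda b\Big)^{1/q}. \]
Then $\beta_1<\gamma<\beta_2$, and the brackets in \eqref{trW} and \eqref{trT}
equal $(b+\kappa)/a$ and $(a+\kappa)/b$. Moreover,
$(D+1)\beta_2\le\alpha\Lambda\le\am$. The first of these inequalities is an
equality for $q=1$. For $q=2$ it amounts to $\Lambda\ge4b$, which holds because
\eqref{Nlow} gives $N_1,N_2\ge4b$ in that case. Hence Lemma~\ref{lem:transfer}
applies and yields
\begin{equation}\label{sum}
 (b+\kappa)W(\gamma)+(a+\kappa)T(\gamma)\le
 \sum_{\lambda_i<\gamma}\frac{a\,z_i^2}{1+(\beta_1/\lambda_i)^p}
 +\sum_{\lambda_i\ge\gamma}\frac{b\,x_i^2}{1+(\lambda_i/\beta_2)^q}.
\end{equation}

\emph{Step 2: absorption.} Let $\lambda_i<\gamma$. Applying \eqref{CS} to
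$z_i=d_i-x_i$ in two ways, we get
\[ \frac{a\,z_i^2}{1+(\beta_1/\lambda_i)^p}
   \le a\,x_i^2+\Lambda\Big(\frac{\lambda_i}{\alpha}\Big)^pd_i^2,\qquad
   a\,z_i^2\le(a+\tau)x_i^2+\Big(a+\frac{a^2}{\tau}\Big)d_i^2 . \]
For $\lambda_i\ge\gamma$ we treat $x_i=d_i-z_i$ in the same manner. With
\[ w_i=\begin{cases}
   \min\{\Lambda(\lambda_i/\alpha)^p,\ a+a^2/\tau\}, & \lambda_i<\gamma,\\
   \min\{\Lambda(\alpha/\lambda_i)^q,\ b+b^2/\tau\}, & \lambda_i\ge\gamma,
   \end{cases}\qquad S=\sum_iw_id_i^2, \]
the right-hand side of \eqref{sum} is thus at most
$(a+\tau)T(\gamma)+(b+\tau)W(\gamma)+S$. Since $\kappa-\tau=1/r$, the element
$\bar x=\sum_{\lambda_i\ge\gamma}d_iu_i$ satisfies
\[ \|\bar x-\xd\|^2=W(\gamma)+T(\gamma)\le rS . \]
We have $a,b\ge\max\{\tau,2/\tau\}$. Hence $a+a^2/\tau$, $b+b^2/\tau$ and, by
\eqref{Nlow}, also $\Lambda$ are at least $4/\tau$. It follows that
\[ \|\xad-\bar x\|^2
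 =\sum_{\lambda_i<\gamma}\Big(\frac{\lambda_i}{\alpha+\lambda_i}\Big)^2d_i^2
 +\sum_{\lambda_i\ge\gamma}\Big(\frac{\alpha}{\alpha+\lambda_i}\Big)^2d_i^2
 \le\frac\tau4\,S . \]

\emph{Step 3: comparison of $S$ with $\psi$.} If $\lambda_i<\gamma$, then
$w_i\le N_2\le\Lambda(\alpha/\lambda_i)^q$ by \eqref{Nlow}. If
$\lambda_i\ge\gamma$, then $w_i\le N_1\le\Lambda(\lambda_i/\alpha)^p$. So, with
$L=\max\{a,b\}$, we have for all $i$
\[ \frac{w_i}{\Lambda}\le\min\Big\{\Big(\frac{\lambda_i}{\alpha}\Big)^p,
   \Big(\frac{\alpha}{\lambda_i}\Big)^q,\vartheta^2\Big\},\qquad
   \vartheta:=\min\Big\{1,\frac{L+L^2/\tau}{\Lambda}\Big\}^{1/2}. \]
Let $s=\min\{\lambda_i/\alpha,\alpha/\lambda_i\}$. The bound for $w_i/\Lambda$
is $\min\{s^n,\vartheta^2\}$ with $n=p$ or $n=q$, and the weight in \eqref{psi}
is $s^n/(1+s)^{p+q}$. We have
\[ \min\{s^n,\vartheta^2\}\le(1+\vartheta)^{p+q}\frac{s^n}{(1+s)^{p+q}} . \]
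This is clear for $s\le\vartheta$. For $s>\vartheta$ it holds because
$s^n\ge s^2$ and $s^2/(1+s)^{p+q}$ increases on $(0,1]$. Thus
$S\le(1+\vartheta)^{p+q}\Lambda\,\psi(\alpha)^2$, and \eqref{LamK} gives
\eqref{apost} with
\[ k(C,D)=\Big(\sqrt r+\frac{\sqrt\tau}{2}\Big)\,\eu^{(1+r\tau)/2}\,
   (1+\vartheta)^{(p+q)/2}\le4\Big(1+\frac1{\sqrt3}\Big)\eu^{7/6}<21 . \]
Finally, let $\min\{C,D\}\to\infty$, so that $\tau\to0$. Once
$\ell=\min\{a,b\}\ge8$, we have
$\Lambda\ge K^2\ge(1+L/\ell)^{\ell/2}\ge(L/8)^4$, whereas $1/\tau\le L/2$. Hence
$\vartheta\to0$ and $k(C,D)\to\sqrt{\eu r}$.
\end{proof}

\begin{remark}\label{rem:star}
The bound \eqref{apost} does not depend on how $\alpha$ was chosen. For fixed
$\xd\ne0$ and small $\delta$ it applies to the minimizer $\alpha^*$ of $\psi$ on
$(0,\am]$. Indeed, $\psi$ differs by at most $\delta/\sqrt\alpha$ from its value
for exact data, which is positive and continuous and tends to zero with
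$\alpha$. Therefore $\alpha^*\to0$ as $\delta\to0$. A minimizer exists if
$A^*e\ne0$, since then $U$, $P$ and $\psi$ tend to infinity as $\alpha\to0$ by
Lemma~\ref{lem:mono}. Dividing \eqref{apost} by $\|\xad\|$ shows that the
simple-L ratio functional $\pls/\|\xad\|$ of \cite{KR} bounds the error relative
to $\|\xad\|$ with the same constant.
\end{remark}

\subsection{Lower bounds for arbitrary estimators}
We now construct two pairs in $\M(C,D)$ with the same data. For one of them the
error is large, and for the other $E$ is small. We work with densities in a
logarithmic spectral variable, and the next lemma carries them over to the
spectrum of $A$.

\begin{lemma}\label{lem:disc}
Assume \eqref{dense}. Let $\eta>0$ be so small that $C'=\eu^{-2\eta}C$ and
$D'=\eu^{-2\eta}D$ exceed $1$, and put $a'=(C'+1)/p$, $b'=(D'+1)/q$. Let
$H\ge0$, and let $\nu,\xi:\R\to[0,\infty)$ be measurable, with $\nu=0$ on
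$(-\infty,-H)$, with $\eu^{-t}\nu(t)$ and $\min\{1,\eu^{qt}\}\xi(t)$ integrable,
and with
\begin{equation}\label{hazard}
 \int_{-\infty}^t\nu\le a'\nu(t),\qquad\int_t^\infty\xi\le b'\xi(t)
 \qquad\text{for all }t\in\R .
\end{equation}
For $\gamma>0$ put $t_i=\log(\gamma/\lambda_i)$ and $\Delta_i=(t_{i-1},t_i]$,
and define $x_i\ge0\ge z_i$ by
\begin{align*}
 x_1^2&=\eu^{-qt_1}\int_{-\infty}^{-H}\eu^{qs}\xi(s)\,ds, & z_1&=0,\\
 x_i^2&=\int_{\Delta_i\cap[-H,\infty)}\xi, & z_i^2&=\int_{\Delta_i}\nu
 \qquad(i\ge2).
\end{align*}
If $\gamma$ is small enough, then $t_1<-H$, each cell $\Delta_i$ that meets
$[-H,\infty)$ has length at most $\eta$, and these coefficients define a pair in
$\M(C,D)$.
\end{lemma}
\begin{proof}
The claim about $t_1$ is clear, and the one about the cells follows from
\eqref{dense}. We have $\sum x_i^2<\infty$ and
$\sum\lambda_iz_i^2\le\gamma\int\eu^{-t}\nu(t)\,dt<\infty$.

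By \eqref{hazard}, the function $\eu^{-t/a'}\int_{-\infty}^t\nu$ is
nondecreasing, so $a'\nu(s)\ge\eu^{(s-t)/a'}\int_{-\infty}^t\nu$ for $s\ge t$.
Integrating this inequality and its analogue for $\xi$ gives
\begin{equation}\label{cont}
 \int_{-\infty}^t\nu\le C'\int_t^\infty\eu^{-p(s-t)}\nu(s)\,ds,\qquad
 \int_t^\infty\xi\le D'\int_{-\infty}^t\eu^{q(s-t)}\xi(s)\,ds .
\end{equation}
Let $\alpha=\gamma\eu^{-t}\le\am$. Then $t>t_1$, and $\lambda_i\ge\alpha$ means
$t_i\le t$. Each $s\ge-H$ lies in a cell with $s\le t_i\le s+\eta$. With
$t'=\max\{t-\eta,-H\}$ we therefore have
\begin{align*}
 W(\alpha)&\le\int_{-\infty}^t\nu, &
 P(\alpha)&\ge\eu^{-p\eta}\int_t^\infty\eu^{-p(s-t)}\nu(s)\,ds,\\
 T(\alpha)&\le\int_{t'}^\infty\xi, &
 Q(\alpha)&\ge\eu^{-q\eta}\int_{-\infty}^{t'}\eu^{q(s-t')}\xi(s)\,ds .
\end{align*}
In the last integral, the part over $(-\infty,-H)$ is supplied by $x_1$. The
assertion now follows from \eqref{cont}.
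\end{proof}

\begin{proposition}\label{prop:lower}
Assume \eqref{dense}. Let $k=\frac12$, or let $k<\sqrt{\eu r}$ and let
$\min\{C,D\}$ be sufficiently large, depending only on $k$. Then there are
arbitrarily small $\alpha>0$ for which two pairs
$(\xd,e),(\tilde x,\tilde e)\in\M(C,D)$ have the same data $\yd$ and satisfy
\begin{equation}\label{twopoint}
 \inf_{\beta>0}\|x_\beta^\delta-\xd\|\ \ge\ k\,K\,\tilde E(\alpha),\qquad
 \tilde E(\alpha)>0 .
\end{equation}
Here $\tilde E$ is the quantity \eqref{E} for $(\tilde x,\tilde e)$.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$. In Steps 1--3 the symbols $a$, $b$, $K$ and $N_j$ refer to
the constants $C',D'$ of Lemma~\ref{lem:disc}. Put $c_1=1/(pa)$ and
$c_2=1/(qb)$.

\emph{Step 1: the pair with cancellation.} Let $\varphi:\R\to[0,1]$ be
nonincreasing and log-concave, equal to $1$ on $(-\infty,-R]$ and to $0$ on
$(R,\infty)$ for some $R\ge0$. It will be chosen in Step 4. For $0<c<1$ let
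\[ \omega(c)=c\int_\R\eu^{cs}\varphi(s)^2\,ds,\qquad
   \Gamma(c)=\omega(c)^{1/c-1}\int_\R\eu^{(c-1)s}(1-\varphi(s))^2\,ds . \]
Define $t_+$ and $t_-$ by
\begin{equation}\label{tpm}
 a\,\omega(c_1)\,\eu^{t_+/a}=b\,\omega(c_2)\,\eu^{t_-/b}=a+b,
\end{equation}
and suppose that
\begin{equation}\label{room}
 pt_+>R,\qquad qt_->R .
\end{equation}
Put $H=t_-+R/q$ and
\begin{gather*}
 m(t)=\max\{\eu^{t/a},\eu^{-t/b}\},\qquad f(t)=\varphi\big(p(t-t_+)\big),\qquad
 g(t)=\varphi\big(-q(t+t_-)\big),\\
 \xi=mf^2,\qquad\nu=mg^2 .
\end{gather*}
By \eqref{room}, $f=1$ on $(-\infty,0]$ and $g=1$ on $[0,\infty)$. Equation
\eqref{tpm} says that $\int_\R\eu^{t/a}f^2\,dt=\int_\R\eu^{-t/b}g^2\,dt=a+b$.
Hence
\[ \int_0^\infty\xi=b,\qquad\int_{-\infty}^0\nu=a . \]
For $t\ge0$ the first inequality in \eqref{hazard} is thus an equality. On
$(-\infty,0]$ the function $\nu$ is log-concave with $\nu(0)=1$, so
$\nu(t-s)\le\nu(t)\nu(-s)$ for $t\le0\le s$. Integration in $s$ gives the
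inequality for $t\le0$. The argument for $\xi$ is symmetric. The integrability
conditions hold because $a>1$ and $qb>1$. For every small $\gamma$,
Lemma~\ref{lem:disc} now provides a pair $(\xd,e)\in\M(C,D)$.

On $Z=[-t_-+R/q,\ t_+-R/p]$ we have $f=g=1$. For cells $\Delta_i\subset Z$ it
follows that $d_i=0$, so that $\scp{x_\beta^\delta,u_i}=0$ for every $\beta$.
These cells cover $Z$ except for two pieces of length at most $\eta$. Using
\eqref{tpm} to compute $\int_Zm$, we obtain
\begin{equation}\label{big}
 \inf_{\beta>0}\|x_\beta^\delta-\xd\|^2\ge(a+b)\Theta-2\eta\max_Zm,\qquad
 \Theta=\frac{\eu^{-c_1R}}{\omega(c_1)}+\frac{\eu^{-c_2R}}{\omega(c_2)}-1 .
\end{equation}

\emph{Step 2: the pair without cancellation.} Put $\tilde x_i=\max\{d_i,0\}$ and
$\tilde z_i=\min\{d_i,0\}$. This pair has the same data, and
$\tilde x_1=x_1>0$. Since $f$ is nonincreasing and $g$ is nondecreasing, we have
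$x_i|z_j|\ge x_j|z_i|$ for $i<j$. Disregarding indices with $x_i=z_i=0$, the
ratio $x_i/|z_i|\in[0,\infty]$ is therefore nonincreasing. Now
\[ \tilde x_i=\Big(1-\frac{|z_i|}{x_i}\Big)_+x_i,\qquad
   \tilde z_i=\Big(1-\frac{x_i}{|z_i|}\Big)_+z_i . \]
Multiplying the $x_i$ by nonincreasing nonnegative factors preserves $T\le DQ$,
because the indices in $Q$ precede those in $T$. For the same reason, multiplying
the $z_i$ by bounded nondecreasing nonnegative factors preserves $W\le CP$. Thus
$(\tilde x,\tilde e)\in\M(C,D)$.

\emph{Step 3: the size of $\tilde E$.} For $i\ge2$, the triangle inequality in
$L^2(m\,dt)$ on the cell $\Delta_i\cap[-H,\infty)$ gives
\[ \tilde z_i^2\le\int_{\Delta_i}m(1-f)^2,\qquad
   \tilde x_i^2\le\int_{\Delta_i\cap[-H,\infty)}m(1-g)^2 . \]
On $(-\infty,-H)$ we have $\xi=m(1-g)^2$, which accounts for $\tilde x_1$.
Substituting $s=p(t-t_+)$ and $s=-q(t+t_-)$, respectively, and using
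\eqref{tpm}, we find
\begin{align*}
 \sum_i\eu^{-pt_i}\tilde z_i^2&\le\int_\R\eu^{-pt}m(1-f)^2\,dt
    =\frac{(a+b)\Gamma(c_1)}{p\,N_1(0)},\\
 \eu^{-2\eta}\sum_i\eu^{qt_i}\tilde x_i^2&\le\int_\R\eu^{qt}m(1-g)^2\,dt
    =\frac{(a+b)\Gamma(c_2)}{q\,N_2(0)} .
\end{align*}
By \eqref{NK} there is an $\alpha$ with $(\gamma/\alpha)^p=N_1(0)/K^2$ and
$(\alpha/\gamma)^q=N_2(0)/K^2$. It is a fixed multiple of $\gamma$, hence as
small as we like. With $\bar\Gamma=\max\{\Gamma(c_1),\Gamma(c_2)\}$,
\begin{equation}\label{small}
 \tilde E(\alpha)^2\le\sum_i\Big(\frac{\lambda_i}{\alpha}\Big)^p\tilde z_i^2
   +\sum_i\Big(\frac{\alpha}{\lambda_i}\Big)^q\tilde x_i^2
   \le\eu^{2\eta}\,\frac{(a+b)\bar\Gamma}{rK^2}.
\end{equation}

\emph{Step 4: choice of $\varphi$.} The bounds \eqref{big} and \eqref{small} and
the numbers $t_\pm$ depend continuously on $\eta$. Hence \eqref{twopoint} holds
for small $\eta$ provided that, for the original constants $C$ and $D$, we have
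\eqref{room} and
\[ k^2<r\Theta/\bar\Gamma . \]

First let $\varphi$ be the indicator function of $(-\infty,0]$, with $R=0$. Then
$\omega=1$, \eqref{room} holds, $\Theta=1$, and
$\Gamma(c_j)=1/(1-c_j)\le\frac32$. So $r\Theta/\bar\Gamma\ge\frac13$, which
settles the case $k=\frac12$.

Next let $\varphi(s)=\min\{1,(1+\eu^{-R})/(1+\eu^s)\}$ for $s\le R$ and
$\varphi(s)=0$ for $s>R$. Put
\[ I_R=\int_\R\big(\varphi(s)^2-\mathbf 1_{s<0}\big)\,ds,\qquad
   J_R=\int_\R\eu^{-s}(1-\varphi(s))^2\,ds . \]
For fixed $R$ and $c\to0$ we have $\omega(c)=1+cI_R+o(c)$ and
$\Gamma(c)\to J_R\eu^{I_R}$. As $\min\{C,D\}\to\infty$, it follows that
$\Theta\to1$ and that $t_\pm\ge\min\{a,b\}\log2-O(1)$, so \eqref{room}
eventually holds. Finally, $1-\varphi(s)\le\eu^s$ for $s<0$ and
$\varphi(s)\le2\eu^{-s}$ for $s>0$. Dominated convergence gives, as
$R\to\infty$,
\[ I_R\to\int_\R\Big(\frac1{(1+\eu^s)^2}-\mathbf 1_{s<0}\Big)ds=-1,\qquad
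   J_R\to\int_\R\frac{\eu^s}{(1+\eu^s)^2}\,ds=1 . \]
Given $0<k<\sqrt{\eu r}$, we fix $R$ with $k^2J_R\eu^{I_R}<r$ and then take
$\min\{C,D\}$ large.
\end{proof}

The two propositions combine to the main result.

\begin{theorem}\label{th:main}
Let $p,q\in\{1,2\}$ and $C,D\ge2$, and let $A$ satisfy \eqref{dense}. Then
\[ \tfrac12K(C,D)\le I_{\rm opt}(C,D)\le21\,K(C,D), \]
and
\[ I_{\rm opt}(C,D)=\big(\sqrt{\eu r}+o(1)\big)K(C,D)
   \qquad\text{as }\min\{C,D\}\to\infty . \]
The upper bounds do not need \eqref{dense}. They are achieved by the estimator
$\Psi=k(C,D)\,K\,\psi$ of Proposition~\ref{prop:upper}.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper} and $\psi\le E$. Let
$\Psi$ be any error estimator with effectivity $I$, and take the two pairs of
Proposition~\ref{prop:lower} with $\alpha\le\alpha_0$. We apply the left
inequality of Definition~\ref{def:eff} to the first pair and the right one to
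the second. This gives
\[ kK\tilde E(\alpha)\le\|\xad-\xd\|\le\Psi(\alpha,\yd)\le I\,\tilde E(\alpha), \]
so $I\ge kK$.
\end{proof}

\begin{remark}
For the simple-L method and $C=D=n-1$, formula \eqref{K} reads
\[ K=2^{-1/6}\sqrt n\,\Big(\frac{27}{4}\Big)^{n/6}. \]
This is about $98$ for $C=D=10$ and about $10^5$ for $C=D=30$, whereas the
constant in \eqref{apriori} grows like $\sqrt n$. In this sense, certifying the
error is exponentially harder than choosing a good parameter. Moreover,
$K\to\infty$ if only one of $C$ and $D$ tends to infinity. Under \eqref{dense},
no estimator of finite effectivity therefore exists if either condition is
dropped.
\end{remark}

\begin{remark}
It does not help to evaluate $\psi$ only at its minimizer. In the example,
$\psi(\alpha^*)\le\psi(\alpha)\le\tilde E(\alpha)$, and so
$\|\xads-\xd\|\ge kK\psi(\alpha^*)$.

For $p=2$ it does not help either to know the noise level to any fixed relative
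accuracy. In the example, $x_i=0$ and $\tilde z_i=z_i$ for all large $i$. Take
$\delta_0$ much larger than $\|e\|$. For $i\ge j$, multiply $z_i$ and
$\tilde z_i$ by the constant factor that makes
$\sum_{i\ge j}\lambda_iz_i^2=\delta_0^2$. As in Step 2, both pairs stay in
$\M(C,D)$, and their noise levels are now as close to $\delta_0$ in ratio as we
wish. For large $j$ their data still agree and \eqref{big} is unaffected, while
$\tilde E(\alpha)^2$ grows by at most $\lambda_j\delta_0^2/\alpha^2$. This tends
to zero as $j\to\infty$.
\end{remark}

\begin{remark}
The exponential growth is caused by cancellation. If $x_iz_i\ge0$ for all $i$,
then $\psi^2\ge(P+Q)/16$, and hence
$E^2\le U+G\le16(\max\{C,D\}+1)\psi^2$. Theorem~\ref{th:main} concerns the worst
case allowed by the deterministic conditions. It makes no statement about
typical random noise.
\end{remark}

\subsection{Individual data and early saturation}
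The data in Proposition~\ref{prop:lower} were specially constructed. We now show
that, apart from constants, $\psi(\alpha^*)$ cannot be improved at \emph{any}
admissible data with small nontrivial noise, if the bound has to be valid for
slightly larger $C$ and $D$.

\begin{theorem}\label{th:local}
Let $\lambda_{i+1}\ge\theta\lambda_i$ for all $i$, with $\theta>0$. Let
$(\xd,e)\in\M(C,D)$ with $A^*e\ne0$ and $\|e\|^2\le\am G(\am)$, and let
$0<\varepsilon\le1$. Then there is a pair
$(\tilde x,\tilde e)\in\M((1+\varepsilon)C,(1+\varepsilon)D)$ with the same data
such that $\|\tilde e-e\|\le\varepsilon\|e\|$ and
\[ \|\tilde x-\xd\|\ge\frac{\theta\varepsilon^2}{46}\inf_{0<\alpha\le\am}E(\alpha)
   \ge\frac{\theta\varepsilon^2}{46}\,\psi(\alpha^*). \]
\end{theorem}
\begin{proof}
We have $U(\am)\le G(\am)$. As $\alpha\to0$, $G$ stays bounded and $U\to\infty$
by Lemma~\ref{lem:mono}. So $U(\bar\alpha)=G(\bar\alpha)=:\rho^2$ for some
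$\bar\alpha\le\am$, and $E(\bar\alpha)\le\sqrt2\rho$. Choose $j$ with
$\lambda_{j+1}<\bar\alpha\le\lambda_j$. Then $G(\lambda_j)\ge\rho^2$ and
$U(\lambda_j)\ge(\bar\alpha/\lambda_j)^p\rho^2\ge\theta^2\rho^2$.

Put $h=\varepsilon\theta\rho/4$, $\tilde x=\xd+su_j$ and
$\tilde e=e-s\sigma_jv_j$. The sign of $s$ is chosen so that
$|z_j-s|\ge|z_j|$. We take $|s|=h$ if $|x_j|\le h/2$, and
$|s|=\varepsilon h/8$ otherwise. In both cases
$|x_j+s|\ge(1-\varepsilon/4)|x_j|$. We check the conditions for
$\alpha\le\am$, marking the sums of the new pair by a tilde.

If $\alpha\le\lambda_j$, only $W$ and $Q$ change. We have
$\tilde Q\ge(1-\varepsilon/4)^2Q\ge Q/(1+\varepsilon)$. Further,
$h^2\le\frac{\varepsilon^2}{16}U(\alpha)\le\frac{\varepsilon^2}{16}(C+1)P$, so
\[ \tilde W\le(\sqrt W+h)^2
   \le\Big(\sqrt C+\frac\varepsilon4\sqrt{C+1}\Big)^2P\le(1+\varepsilon)CP . \]
If $\alpha>\lambda_j$, only $P$ and $T$ change. Now $\tilde P\ge P$, and
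$h^2\le\frac{\varepsilon^2}{16}G(\alpha)$ yields
$\tilde T\le(1+\varepsilon)DQ$ in the same way.

Finally,
$\|\tilde e-e\|^2\le\lambda_jh^2\le\varepsilon^2\lambda_jU(\lambda_j)
\le\varepsilon^2\|e\|^2$, and
$|s|\ge\varepsilon^2\theta\rho/32\ge\varepsilon^2\theta E(\bar\alpha)/46$.
\end{proof}

Consider all solutions that are compatible with $\yd$ within the larger class,
and let $K_\varepsilon=K((1+\varepsilon)C,(1+\varepsilon)D)$. Under the
assumptions of Theorem~\ref{th:local}, and if
$\alpha^*\le\am/(11K_\varepsilon^2)$, the diameter of this set lies between
$\frac{\theta\varepsilon^2}{46}\psi(\alpha^*)$ and
$42K_\varepsilon\psi(\alpha^*)$. The minimal value of the functional thus
measures what the data leave undetermined. This applies to every reconstruction
method, not only to Tikhonov regularization.

\begin{corollary}\label{cor:sat}
Assume \eqref{dense} and let $0<\varepsilon\le1$. Let $\hat x(\yd,\delta)\in X$
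and $\Psi(\yd,\delta)\ge0$ be any maps such that
\[ \|\hat x(\yd,\delta)-\tilde x\|\le\Psi(\yd,\delta) \]
whenever $\yd=A\tilde x+\tilde e$ with
$(\tilde x,\tilde e)\in\M((1+\varepsilon)C,(1+\varepsilon)D)$ and
$\big|\|\tilde e\|-\delta\big|\le\varepsilon\delta$. Let $\xd\ne0$ satisfy
$\RC_q(D)$. Then there is a $c>0$ such that for every sufficiently small
$\delta$ some noise $e$ with $\MC_p(C)$ and $\|e\|=\delta$ gives
\[ \Psi(A\xd+e,\delta)\ge c\,\delta^{q/(q+1)} . \]
\end{corollary}
\begin{proof}
Below, $c$ and $c'$ denote positive constants independent of $\delta$. Apply
Lemma~\ref{lem:disc} with a fixed $\eta$, $H=0$, $\xi=0$,
$\nu(t)=\eu^{t/a'}\mathbf 1_{t\ge0}$ and $\gamma=\delta^{2/(q+1)}$. The
resulting noise has squared norm at most $c'\gamma$ and satisfies
$U(\gamma)\ge c$. After scaling it to norm $\delta$, we have
$U(\gamma)\ge c\delta^2/\gamma=c\gamma^q$. For $\alpha\le\gamma$ this gives
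$E(\alpha)^2\ge U(\alpha)/4\ge c\gamma^q$. For $\gamma\le\alpha\le\am$ we have
$E(\alpha)^2\ge(\gamma/(2\lambda_1))^q\|\xd\|^2$. Hence
$\inf E\ge c\delta^{q/(q+1)}$. By \eqref{dense}, Theorem~\ref{th:local} applies
for small $\delta$. Its two solutions both lie within distance $\Psi$ of
$\hat x$, so $2\Psi\ge\|\tilde x-\xd\|$.
\end{proof}

\begin{remark}
It is observed in \cite{KR} that the simple-L method needs only the weaker
regularity condition $\RC_1$, and also that it saturates early, at
$\delta^{1/2}$. Corollary~\ref{cor:sat} with $q=1$ shows that, for guaranteed
error bounds, the first property forces the second at every admissible
$\xd\ne0$, however smooth. The quasi-optimality functional can reach
$\delta^{2/3}$, but Proposition~\ref{prop:upper} makes it an error bound only
under the stronger condition $\RC_2$.
\end{remark}

\section{Conclusion}
Under the noise and regularity conditions of Kindermann and Raik, with known
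constants $C,D\ge2$, a multiple of the simple-L functional bounds the Tikhonov
error for all small $\alpha$. For operators satisfying \eqref{dense}, this bound
has two limitations: a constant of the size \eqref{K}, which is exponential for
$C=D$, and saturation at $\delta^{1/2}$. Both are shared by every error bound
that is valid under the same conditions, and as $C,D\to\infty$ the simple-L
functional attains the optimal effectivity including its leading factor. A
substantially better worst-case estimator therefore needs stronger assumptions,
for instance one that limits the cancellation between signal and noise.

\end{document}
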